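# TAIL THRESHOLDS FOR LOCALLY OPTIMAL UNIVARIATE SAMPLE K-MEANS CLUSTERS

Claude

*Autonomous unpublished manuscript*

Key words and phrases: k-means clusters, local optima, cube-root law, extreme value index, singleton clusters.

AMS subject classification: Primary 62H30; secondary 62G32, 60G55.

## ABSTRACT

Wong obtained asymptotic formulas for the lengths and sums of squares of all locally optimal k-means clusters of N observations from a smooth positive density on a compact interval, when $k\to\infty$ and $k=o([N/\log N]^{1/3})$. We determine how far these formulas extend to densities with tails. We assume that $\log N\ll k\ll N$, that the quantile function has a smooth, regularly varying derivative, and that the heavier tail has extreme value index $\xi\in(-1/10,1/2)$. We give a necessary and sufficient condition on k for the formulas to hold, on compact sets inside the support, for every local optimum. The critical exponent is $(5-10\xi)/(14-10\xi)$. For normal samples the condition is $k=o([N\log N]^{5/14})$. For Student's t with more than 2 and fewer than 20 degrees of freedom, the formulas fail within Wong's range of k. Far above the threshold, some local optima spend almost all their clusters on single extreme observations. The least number of clusters that can remain in the body of the sample is found up to a constant factor.

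## 1. INTRODUCTION

Let $x_1,\dots,x_N$ be independent observations from a distribution F with density f. A partition into k nonempty clusters, with sizes $n_j$ and increasing means $z_j$, is *locally optimal* if no transfer of one observation lowers the total within-cluster sum of squares. Transferring the only member of a cluster never lowers it. Otherwise, transferring x from cluster p to cluster r lowers it exactly when

$$\frac{n_r}{n_r+1}(x-z_r)^2<\frac{n_p}{n_p-1}(x-z_p)^2 \tag{1.1}$$

(Hartigan and Wong, 1979). A locally optimal partition is therefore *stationary*: cluster j consists of the observations in the *cell* $(b_{j-1},b_j]$, where $b_j=(z_j+z_{j+1})/2$ and $b_0,b_k$ are the ends of the support.

Write $e_j$ and $m_j$ for the length and midpoint of cell j, and $WSS_j$ for its sum of squares. Put $G=\int f^{1/3}dx$. Wong (1982) proved that

$$k\,e_jf(m_j)^{1/3}\to G,\qquad 12k^3N^{-1}WSS_j\to G^3 \tag{1.2}$$

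in probability, uniformly over the clusters of any locally optimal partition. He assumed that f is positive with four bounded derivatives on [0,1], and that $k\to\infty$ with $k=o([N/\log N]^{1/3})$. (His cells end at order statistics, a difference that affects none of our results.)

These hypotheses exclude the normal distribution and every other distribution with tails. For optimal population quantizers, tails do not disturb the local asymptotics; see Delattre, Fort and Pagès (2004) and Graf, Luschgy and Pagès (2012). For a log-concave population there is only one stationary k-partition (Kieffer, 1983). We show that for sample local optima the tails determine how fast k may grow.

Throughout, f is positive on an open interval S and zero elsewhere. The quantile function $Q=F^{-1}$ has three continuous derivatives, and $q=Q'$ satisfies the following conditions, after a reflection of the line if necessary.

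**(T1)** $\{u(1-u)\}^2q''(u)/q(u)$ is bounded on (0,1).

**(T2)** $uq'(u)/q(u)\to-1-\xi$ as $u\downarrow0$, where $-1/10<\xi<1/2$. Also, $(1-u)q'(u)/q(u)$ has a finite limit as $u\uparrow1$.

**(T3)** $q(1-u)=O(q(u))$ as $u\downarrow0$, so that the left tail is the heavier one.

Say that *the cube-root law holds* if, for every compact interval $I\subset S$, (1.2) holds in probability uniformly over all locally optimal k-partitions and all their cells meeting I. Define

$$a(u)=uq(u),\qquad \kappa(t)=\left\{\frac{Nt^{1/5}}{a(t/N)^2}\right\}^{1/3}.$$

Suppose that $k/\log N\to\infty$ and $k=o(N)$. We prove that **the cube-root law holds if and only if $k/\kappa(k)\to0$**. We also prove that the least number of cells meeting I, over all local optima, has exact order $\min\{k,\kappa(k)\}$. Some special cases follow.

| Distribution | $\xi$ | Necessary and sufficient condition |
|---|---|---|
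| Normal | 0 | $k=o([N\log N]^{5/14})$ |
| Exponential, logistic | 0 | $k=o(N^{5/14})$ |
| Student $t_p$, Pareto of index p, $p>2$ | $1/p$ | $k=o(N^{5(p-2)/(14p-10)})$ |
| $f\propto x^p$ on (0,1), $p>9$ | $-1/(p+1)$ | $k=o(N^{5(p+3)/(14p+24)})$ |

Thus Wong's growth condition suffices for $t_p$ exactly when $p\ge20$, and the exponent for $t_3$ is only 5/32. For a normal sample above the threshold, the number of clusters guaranteed to lie in the body has order $k^{1/15}\{N\log(N/k)\}^{1/3}$.

The exponents arise as follows. Sampling fluctuations allow clusters of n observations to double in size over a run of about $n^{2/3}$ clusters. After J singletons, the next J observations therefore suffice to reach clusters of size $J^{3/5}$. If the lengths then follow $f^{-1/3}$, about $\kappa(J)$ clusters cover the rest of the sample.

Wong's theorems are the closest earlier results, and we know of no published determination of the admissible growth of k for a density with tails. The asymptotics of Hartigan (1978) and Pollard (1981) are for fixed k. Blanchard, Jaffe and Zhivotovskiy (2025) show that extreme observations can capture clusters of the global optimum when k is fixed and the variance is infinite. The effect found here occurs even for normal tails. Bad local optima are known for designed data sets (Kanungo et al., 2004) and for Lloyd's algorithm in high dimension (Lederman et al., 2026).

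Two ideas are borrowed from the study of interfaces in random media. The scale of $n^{1/3}$ clusters used in Lemma 4 is suggested by the collective pinning heuristic of Larkin and Ovchinnikov (1979). Trapping by a random barrier follows Dirr, Dondl and Scheutzow (2011). Dondl, Jesenko and Scheutzow (2020) build such a barrier by successive choices in a medium of mean zero. No theorem from these papers is used.

Section 2 gives the bounds valid for all stationary partitions. Section 3 constructs the matching local optima and deduces the threshold. Section 4 discusses the scope of the results.

## 2. ASYMPTOTIC LENGTHS OF THE CLUSTERS OF A STATIONARY PARTITION

"With high probability" (w.h.p.) means with probability tending to one. Fix a compact interval $I\subset S$ of positive length, and $u_0>0$ with $F(I)\subset[2u_0,1-2u_0]$. Positive constants c and C may change from line to line and may depend on F and I. The symbol $\asymp$ denotes equality up to such constants.

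Put $g(t)=\int_0^{t/N}q(u)^{2/3}du$, so that $g(N)=G<\infty$. As a function of $u=t/N$, the quantity $N^{-2/5}\kappa(t)$ is regularly varying at zero with index $(1+10\xi)/15\in(0,2/5)$. Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987, Section 1.5) give a $\rho>0$ such that, for $1\le s\le t\le(1-u_0)N$,

$$g(t)\asymp tg'(t)=t^{2/5}/\kappa(t), \tag{2.1}$$

$$c(t/s)^\rho\le\kappa(t)/\kappa(s)\le C(t/s)^{2/5},\qquad cN^\rho\le\kappa(t)\le CN^{2/5}. \tag{2.2}$$

The points $NF(x_i)$ are uniform on [0,N]. Let $\nu$ be their counting measure minus Lebesgue measure. Bernstein's inequality states that, for a fixed function $\varphi$,

$$P\Big\{\Big|\int\varphi\,d\nu\Big|>C\big(\|\varphi\|_2\sqrt\Lambda+\|\varphi\|_\infty\Lambda\big)\Big\}\le2e^{-\Lambda}.$$

Take a union bound over integer endpoints and dyadic M. For any $M_0\to\infty$, this shows that w.h.p.

$$|\nu(V)|\le C\big(\sqrt{|V|\log M}+\log M\big)\quad\text{for all }M\ge M_0\text{ and all intervals }V\subset[0,M]. \tag{2.3}$$

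Both statements also hold for a unit Poisson process. Integration by parts extends (2.3) to integrals of bounded monotone functions over V.

For an interval V with midpoint v, put $\zeta(V)=|V|^{-1}\int_V(y-v)\,d\nu(y)$. Wong bounds such errors one cluster at a time. Lemma 1 shows that they partly cancel, even when the intervals depend on the data.

**Lemma 1:**

Fix $D\ge2$ and let $J\to\infty$. For $M^{3/5}\le n\le M$, call adjacent intervals $V_1,\dots,V_r$ in $[0,DM]\cap[0,N]$, listed from left to right, a *chain* if their lengths $\ell_j$ lie in $[n/D,Dn]$ and the numbers $\zeta_j=\zeta(V_j)$ satisfy

$$|\ell_{j+1}-\ell_j+2\zeta_j+2\zeta_{j+1}|\le Dn^2/M\qquad(j<r). \tag{2.4}$$

Put $K=M/n$. Then w.h.p., for all $M\ge J$, all n and all chains,

$$\Big|\sum_j\zeta_j\Big|\le Cn\big(K^{5/4}M^{-1/2}+M^{-1/11}\big),$$

where C depends only on D.

**Proof:**

If $K\le M^{1/4}$, it is enough to sum the bounds $|\zeta_j|\le C\sqrt{n\log M}$ from (2.3). Otherwise round M and n down to powers of 4, and enlarge D to a suitable power of 2. Then $L=\sqrt K$ is a power of 2, $L\ge cM^{1/8}$, and $L^3\le Cn$.

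Extend the endpoints $t_0<\dots<t_r$ to a sequence $t=(t_0,\dots,t_R)$, with $R=D^2K$, by repeating the last length. For $m=1,2,4,\dots,L$ put

$$\Delta_m=\sum_{0<i<R/m}|t_{(i+1)m}-2t_{im}+t_{(i-1)m}|.$$

Let $A\ge1$ be the least power of 2 such that, for all these m,

$$\Delta_m\le(K/m)\delta_m,\qquad\text{where }\delta_m=An(m/L)^{3/2}. \tag{2.5}$$

Trivially $A\le M^C$. We bound the errors in terms of A by chaining, and then use (2.4) to bound A itself.

[I] Fix M, n, r and A. Consider the nonrandom class of all extended sequences that satisfy (2.5) and the restrictions on location and length. Group them by the integers $\lfloor t_{im}/\delta_m\rfloor$, $0\le i\le R/m$. The first two integers have at most $M^C$ values, and the second differences have absolute sum at most $CK/m$. Hence there are at most $e^{CK/m}$ groups. Choose one member of each group, and let $\pi_mt$ be the member chosen from the group of t.

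The linear interpolants of t at spacings $m'$ and $2m'$ differ in $\ell^1$ by at most $m'\Delta_{m'}\le K\delta_{m'}$. Summing over $m'<m$, for both t and $\pi_mt$, gives

$$\|t-\pi_mt\|_1\le CK\delta_m.$$

For $\psi\in[-1,1]^r$ write $\sum_{j\le r}\psi_j\zeta_j=\int\varphi_{t,\psi}\,d\nu$. Then

$$|\varphi_{t,\psi}|\le\tfrac12,\qquad\|\varphi_{t,\psi}\|_2^2\le CKn,\qquad\|\varphi_{t,\psi}-\varphi_{t',\psi}\|_2^2\le C\|t-t'\|_1.$$

Let $\Psi_m$ be a nonrandom set of at most $e^{CK/m}$ weight vectors. Outside an event of probability $Ce^{-L}$, Bernstein's inequality gives, for all t, all $\psi\in\Psi_m$ and all dyadic $m'<m$,

$$\Big|\int\varphi_{\pi_mt,\psi}\,d\nu\Big|\le CK\sqrt{n/m},\qquad
\Big|\int(\varphi_{\pi_{m'}t,\psi}-\varphi_{\pi_{2m'}t,\psi})\,d\nu\Big|\le CK\Big(\sqrt{\delta_{m'}/m'}+\frac1{m'}\Big).$$

Each coordinate of t is within $\delta_1$ of that of $\pi_1t$, and $\delta_1\ge c\sqrt n$. By (2.3), replacing $\pi_1t$ by t changes the integral by at most $CK\sqrt{\delta_1\log M}\le CK\sqrt{An/L}$. Since $\delta_{m'}/m'$ increases geometrically and $\delta_m\le An$, we obtain

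$$\Big|\sum_j\psi_j\zeta_j\Big|\le CK\sqrt{An/m}\qquad(\psi\in\Psi_m). \tag{2.6}$$

The exceptional probabilities have sum o(1) over all M, n, r, A and m.

[II] The ith second difference in $\Delta_m$ equals $\sum_{j<r}(m-|j-im|)_+(\ell_{j+1}-\ell_j)$. Hence $\Delta_m=m\sum_{j<r}\chi_j(\ell_{j+1}-\ell_j)$, where $|\chi_j|\le1$ and $\chi$ is determined by fewer than $R/m$ signs. Set $\chi_0=\chi_r=0$. Let $\Psi_m$ consist of the vector of ones and the vectors $((\chi_{j-1}+\chi_j)/2)_j$ for all choices of signs. By (2.4), (2.6) and $L^3\le Cn$,

$$\Delta_m\le Cmn+CK\sqrt{Anm}\le C\sqrt A\,(K/m)\,n(m/L)^{3/2}.$$

The minimality of A gives $A\le C\sqrt A$, so A is bounded. Now (2.6), with $m=L$ and $\psi\equiv1$, gives the bound $CK^{3/4}\sqrt n=CnK^{5/4}M^{-1/2}$. ∎

For a stationary partition put

$$t_j=NF(b_j),\quad\ell_j=t_j-t_{j-1},\quad y_j=g(t_j),\quad w_j=y_j-y_{j-1},\quad K_j=y_j/w_j.$$

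The *weight* $w_j$ is the integral of $f^{1/3}$ over cell j, and the weights add to G. By (2.1), $K_j\asymp t_j/\ell_j$ when $1\le t_j\le(1-u_0)N$.

**Lemma 2:**

Let $J\to\infty$. W.h.p. every stationary partition has the following properties.

(a) If $\sqrt J\le t_j\le(1-u_0)N$, then $\ell_j\asymp\min(\ell_{j+1},t_j)$ whenever either side is at least $\sqrt{t_j}$.

(b) If $J\le t_i\le(1-u_0)N$ and
$$E_i:=K_i^{-1}+K_i^{5/4}t_i^{-1/2}+t_i^{-1/11}\le c,$$
then $|w_j/w_i-1|\le CE_i$ for all $j\le i$ with $y_j\ge y_i/4$.

**Proof:**

(a) Within distance $u_0t_j/2$ of $t_j$, the function $q(\cdot/N)$ is comparable to $q(t_j/N)$. Suppose that one of $\ell_j,\ell_{j+1}$ is at least 2s, where $c\sqrt{t_j}\le s\le u_0t_j/4$. By (2.3), at least a third of the transformed observations in that cell are farther than s from $t_j$. Its mean is therefore at distance at least $cs\,q(t_j/N)/N$ from $b_j$. The other mean is equally far from $b_j$, so the other length is at least cs.

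(b) Put $M=t_i$, $n=\ell_i$ and $K=M/n\asymp K_i$. If $E_i$ is small, then K is large and $n\ge M^{3/5}$. We use downward induction. Suppose that $y_p\ge y_i/4$ and that $w_j/w_i\in[1/2,2]$ for $p<j\le i$. By (2.1) and part (a), the transformed cells $p,\dots,i$ lie in $[cM,M]$ and have lengths comparable to n.

For $p\le j<i$ put $\beta_j=q'(t_j/N)/\{Nq(t_j/N)\}=O(1/M)$. When $|y-t_j|\le Cn$,

$$\frac{N\{Q(y/N)-b_j\}}{q(t_j/N)}=(y-t_j)+\tfrac12\beta_j(y-t_j)^2+O(nK^{-2}).$$

By stationarity, the sample averages of the left side over cells j and j+1 add to zero. By (2.3), the two averages of $y-t_j$ are $-\ell_j/2+\zeta_j$ and $\ell_{j+1}/2+\zeta_{j+1}$, with errors $O(\log M)$. Those of $(y-t_j)^2$ are $\ell_j^2/3$ and $\ell_{j+1}^2/3$, with errors $O(n^{3/2}\sqrt{\log M})$. Thus

$$\ell_{j+1}-\ell_j+\tfrac13\beta_j(\ell_j^2+\ell_{j+1}^2)=-2(\zeta_j+\zeta_{j+1})+O(nK^{-2}+\log M). \tag{2.7}$$

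In particular, every run of these cells is a chain, with a fixed D.

Since $g''(t_j)/g'(t_j)=2\beta_j/3$, the left side of (2.7) equals $(w_{j+1}-w_j)/g'(t_j)+O(nK^{-2})$. On $[cM,M]$, both the supremum and the total variation of $g'$ are $O(w_i/n)$. Multiply (2.7) by $g'(t_j)$, sum by parts over the O(K) indices, and apply Lemma 1. This gives

$$|w_p/w_i-1|\le C\big(K^{5/4}M^{-1/2}+M^{-1/11}+K^{-1}+Kn^{-1}\log M\big)\le CE_i.$$

The last bound is at most 1/2 when $E_i$ is small enough, which completes the induction. ∎

The next lemma carries this comparison from the body of the distribution into the tails.

**Lemma 3:**

For $0<\epsilon<1/2$ there is a constant B with the following property. If $J\to\infty$ and $J=o(N)$, then w.h.p., in every stationary partition, each cell i that meets I and has weight $w\ge B/\kappa(J)$ belongs to a run of consecutive cells such that

(i) $|w_j/w-1|\le\epsilon$ throughout the run;

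(ii) the cells outside the run have total weight at most $B\{w+g(J)\}$;

(iii) at most $5J+B\log N$ cells lie outside the run.

**Proof:**

We treat the cells to the left of i. The right side follows by reflection. Indeed, Lemma 2 and the relation $g\asymp tg'$ hold for the reflected distribution, and by (T3) its function g is at most a constant times the present one.

[I] Let $K^*$ be a large constant, and suppose first that $t_i\le(1-u_0)N$. Put $i_0=i$, and let $i_{s+1}$ be the largest j with $y_j\le y_{i_s}/2$. Stop at the first of these indices, $i^*$, for which $t_{i^*}<J$ or $K_{i^*}<K^*$.

Before stopping, if $E_{i_s}$ is small, Lemma 2(b) covers the whole stage from $i_s$ to $i_{s+1}$. This is because the weights encountered are at most $2w_{i_s}\le y_{i_s}/4$. As long as $w_{i_s}/w\in[1/2,2]$, (2.1) gives

$$K_{i_s}\asymp y_{i_s}/w,\qquad K_{i_s}^{5/4}t_{i_s}^{-1/2}\le C\{w\kappa(t_{i_s})\}^{-5/4}.$$

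Both $y_{i_s}$ and $t_{i_s}$ decrease geometrically. By (2.2), the sum of the $E_{i_s}$ over these stages is at most

$$C\big(1/K^*+B^{-5/4}+J^{-1/11}\big).$$

For large $K^*$ and B, induction on s therefore proves (i) for $i^*\le j\le i$. Also $y_{i^*}\le\max\{g(J),2K^*w\}$, which gives (ii).

[II] At most 2J cells have $t_j<J$, since each contains an observation. It remains to count the cells $j<i^*$ with $t_j\ge J$ when $K_{i^*}<K^*$.

If $K_{j+1}\le K^*$, Lemma 2(a) gives $K_j\le C_1K^*$ for a constant $C_1\ge1$. If $K^*<K_j\le C_1K^*$, Lemma 2(b) applies with $CE_j\le1/10$. The values of K then stay below $2C_1K^*$ until y has been halved, and at that point they are again below $C_1K^*$. Hence all the cells to be counted have $K_j\le2C_1K^*$, so that $y_{j-1}\le(1-c/K^*)y_j$. Since $g(J)\ge N^{-C}$, there are at most $CK^*\log N$ of them. This gives (iii).

Finally suppose that $t_i>(1-u_0)N$. Then $\ell_i\ge u_0N$ and $w\ge c$, so (ii) is trivial and the run may begin at i. By Lemma 2(a), either $t_{i-1}<J$ or $K_{i-1}<K^*$. Part [II] then applies with $i-1$ in place of $i^*$. ∎

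By (2.3) and the continuity of f, cells that meet I and have $N^{-1/2}\le w_j=o(1)$ satisfy, uniformly,

$$e_jf(m_j)^{1/3}\sim w_j,\qquad WSS_j\sim Nw_j^3/12. \tag{2.8}$$

**Theorem 1:**

Assume (T1)–(T3), $k/\log N\to\infty$ and $k=o(N)$.

(a) W.h.p., in every stationary k-partition, each cell meeting I has weight at most $C/\min\{k,\kappa(k)\}$.

(b) If $k/\kappa(k)\to0$, then (1.2) holds in probability, uniformly over all stationary k-partitions and all their cells meeting I.

**Proof:**

(a) Apply Lemma 3 with $\epsilon=1/4$ and $J=k/10$. Either $w<B/\kappa(J)\le C/\kappa(k)$, or (i) and (iii) give $k/2-B\log N\le2G/w$.

(b) Take $\epsilon<1/10$ and $J=\epsilon k$. The largest weight w among the cells meeting I is at least $c/k$, which eventually exceeds $B/\kappa(J)$. By part (a), $w\to0$. Lemma 3 gives

$$(k-5\epsilon k-B\log N)(1-\epsilon)w\le G\le k(1+\epsilon)w+o(1).$$

The run omits weight o(1) at the two ends, so it contains every cell meeting I. For those cells, $kw_j=G+O(\epsilon)$. As $\epsilon$ is arbitrary and $k=O(N^{2/5})$, the result follows from (2.8). ∎

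## 3. LOCALLY OPTIMAL PARTITIONS WITH SINGLETON CLUSTERS IN THE TAIL

We first construct intervals that grow from left to right, although the data in each pull its center to the left. They will serve as a barrier holding surplus clusters in the tail.

Let $\Pi$ be a unit Poisson process on $(0,\infty)$, and now let $\nu$ be $\Pi$ minus Lebesgue measure. A *ladder* is a finite or infinite sequence $0=\tau_0<v_1<\tau_1<v_2<\cdots$ with $\tau_j=(v_j+v_{j+1})/2$ for $j\ge1$. Its *half-widths* are $h_0=v_1$ and $h_j=\tau_j-v_j$. It is *$\gamma$-leaning* if each of its cells $(\tau_{j-1},\tau_j]$ satisfies

$$\tfrac12\le h_j/h_{j-1}\le2,\qquad\int_{(\tau_{j-1},\tau_j]}(y-v_j)\,d\Pi(y)\le-\gamma h_j^{4/3}. \tag{3.1}$$

The constants in Lemmas 4 and 5 are absolute.

**Lemma 4:**

There is a $\gamma>0$ with the following property. For every large n there are a stopping time $\tau\le Cn^{4/3}$ and an event $\Omega$ of probability at least $1-n^{-2}$, on which there is a $\gamma$-leaning ladder ending at $\tau$, with $h_0=n$ and all $|h_j-n|\le Cn^{2/3}$. The event and the ladder are determined by $\Pi$ up to $\tau$. If $h^+$ is the last half-width on $\Omega$, and $h^+=n$ off $\Omega$, then

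$$Eh^+\ge n+cn^{2/3}.$$

**Proof:**

We run two ladders on the same process and keep the better one. Positive constants $\alpha,A,\theta,\epsilon,\gamma$ will be chosen in that order, and the o-terms refer to $n\to\infty$ with these fixed. Put

$$L=\epsilon n^{1/3},\qquad\eta=nL^2,\qquad\lambda=3\gamma n^{4/3}.$$

[I] Start with $v_1=n$. Let $\tau_j$ be the first $t\ge v_j$ at which $\int_{(\tau_{j-1},t]}(y-v_j)\,d\Pi\ge-\lambda$, and put $v_{j+1}=2\tau_j-v_j$. The second ladder, marked by primes, follows the same rule, except that its first cell uses $\lambda+\eta$ in place of $\lambda$.

Let $s(y)=y-v_j$ on cell j, and define $s'$ likewise. These functions are predictable. Put

$$X(t)=-\int_0^ts\,d\nu,\qquad X'(t)=-\eta-\int_0^ts'\,d\nu,\qquad Z=X-X'.$$

Let $\omega$ be the first t at which a subinterval of [0,t] of length at most 5n has $|\nu|>n^{0.51}$. Then $P(\omega\le n^2)\le n^{-2}$. Let $\sigma$ be the first t at which one of the following occurs:

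$$Z\le-\theta\eta,\qquad Z\ge2\eta,\qquad|X|\ge n^{5/3},\qquad t=2AnL,\qquad t=\omega.$$

Suppose that $h_{j-1}\sim n$. Up to time $\min(\omega,\tau_{j-1}+5n)$, the integral defining $\tau_j$ is $\{(t-v_j)^2-h_{j-1}^2\}/2+O(n^{1.51})$. So, unless $\omega$ intervenes, the cell ends with $h_j\sim n$, and on it

$$\int s\,d\Pi=-\lambda+O(n),\qquad\int s\,dy=(h_j^2-h_{j-1}^2)/2.$$

Summing over the cells gives

$$h_j^2/2=n^2/2+X(\tau_j)-j\lambda+O(jn), \tag{3.2}$$

and the same equation holds with primes. Within a cell, the corresponding process X or X′ varies by $O(n^{1.51})$.

We shall have $A\epsilon\le1$ and $\gamma\le1$. Induction using (3.2) then shows that all cells begun by $\sigma$ and completed before $\omega$ have half-width $n+O(n^{2/3})$. In particular $\tau_j\sim2nj$, and $|s|,|s'|\le2n$ up to $\sigma$. When stopped at $\sigma$, the processes X, X′ and Z are bounded martingales with jumps O(n).

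[II] Put $d_j=\tau_j-\tau_j'$, and consider indices with $\tau_j\le\sigma-n$. As long as $|d_{j-1}|\le n/10$, subtracting the two versions of (3.2) gives $h_j-h_j'=Z(\tau_j)/n+o(L^2)$. Cell j has length $h_{j-1}+h_j$, so

$$d_j=\frac2n\sum_{i\le j}Z(\tau_i)+o(L^3). \tag{3.3}$$

Thus $|d_j|\le4jL^2+o(L^3)\le5A\epsilon^3n$. For small $\epsilon$ this is below $n/10$, so (3.3) holds for all these indices.

The predictable variation of Z is $\langle Z\rangle_t=\int_0^t(s-s')^2dy$. Between $\tau_j$ and $\tau_j'$ we have $n\le|s-s'|\le3n$. On the intersection of the two jth cells we have $|s-s'|\le|d_j|+O(n^{2/3})$. Therefore, for $t\le\sigma$,

$$n^2\sum_{\tau_j\le t-n}|d_j|\le\langle Z\rangle_t\le Cn^2\sum_{\tau_j\le t-n}|d_j|+o(\eta^2). \tag{3.4}$$

At time $\min(2\alpha nL,\sigma)$ the right side is at most $C\alpha^2\eta^2$. Choose $\alpha<1$ so small that, by Doob's inequality, $Z\ge\eta/2$ up to that time with probability at least 0.9. Put $A=240/\alpha$ and $\theta=\alpha/(4A)$.

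Suppose that this event occurs and that $\sigma=2AnL$. For $j\ge2\alpha L$, (3.3) gives

$$d_j\ge\{\alpha-2A\theta-o(1)\}L^3\ge\alpha L^3/3.$$

Then (3.4) gives $\langle Z\rangle_\sigma\ge\alpha A\eta^2/6=40\eta^2$. However, $E\langle Z\rangle_\sigma=E\{Z(\sigma)-\eta\}^2\le4\eta^2$. It follows that $P(\sigma=2AnL)\le0.2$.

Next, $EX(\sigma)^2\le8A\epsilon n^{10/3}$, so $P\{|X(\sigma)|\ge n^{5/3}\}\le0.05$ for small $\epsilon$. Since $EZ(\sigma)=\eta$ and $Z(\sigma)\ge-\theta\eta-O(n)$, we also have $P\{Z(\sigma)\ge2\eta\}\le0.6$. Consequently $P\{Z(\sigma)\le-\theta\eta\}\ge0.1$, and

$$E\max\{X(\sigma),X'(\sigma)\}=EX(\sigma)+E\{-Z(\sigma)\}_+\ge\theta\eta/10.$$

[III] Keep the ladder that attains this maximum, and let it finish its current cell. Let $\Omega$ be the event that it does so before $\omega$, and let $\tau$ be the earlier of these two times. On $\Omega$, each cell integral is at most $-\lambda+2n$, so (3.1) holds. By (3.2),

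$$\{(h^+)^2-n^2\}/2\ge\max\{X(\sigma),X'(\sigma)\}-2AL\lambda-o(\eta)\quad\text{on }\Omega.$$

Take $\gamma=\theta\epsilon/(120A)$, so that $2AL\lambda=\theta\eta/20$. The complement of $\Omega$ contributes $o(\eta)$ to the expectations. Hence $E(h^+)^2\ge n^2+cn^{5/3}$. Since $(h^+-n)^2=O(n^{4/3})$, the lemma follows. ∎

**Lemma 5:**

With probability tending to one as $h_0\to\infty$, there is an infinite $\gamma$-leaning ladder with initial half-width $h_0$ such that $h_j\ge h_0/9$ and $\tau_j\le Ch_j^{5/3}$ for all j.

**Proof:**

Apply Lemma 4 repeatedly, restarting at $\tau$ with $n=h^+$ by the strong Markov property. Let $W_i$ be the cube root of the half-width after i rounds. Stop if a round fails or if $W_i<W_0/2$. Until then, the increments of W are bounded by C and have conditional mean at least c.

By Azuma's inequality, $W_i\ge(W_0+ci)/2$ at every round reached, except on an event of probability at most $\sum_{i\ge1}\exp\{-c(W_0+i)^2/i\}=o(1)$. The probability that a round fails while this inequality holds is at most $C\sum_i(W_0+i)^{-6}=o(1)$. So w.h.p. the construction never stops and $W_i\asymp W_0+i$. The first i rounds occupy length at most $C\sum_{l\le i}W_l^4\le CW_i^5$. ∎

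**Theorem 2:**

Assume (T1)–(T3). There is a constant $C_F$ with the following property. If the integers J and k satisfy

$$J\to\infty,\qquad J=o(N),\qquad J+C_F\kappa(J)\le k\le N,$$

then w.h.p. there is a locally optimal k-partition in which each of the J smallest observations is a cluster by itself.

**Proof:**

Part [I] places a ladder just after the singletons. Part [II] minimizes the sum of squares with the centers confined behind the ladder. Part [III] excludes every improving transfer, including transfers between nonadjacent clusters. All assertions hold w.h.p.

[I] Represent the order statistics as $x_{(i)}=Q(\Gamma_i/\Gamma_{N+1})$, where the $\Gamma_i$ are the points of a unit Poisson process. Put $h_0=(\log J)/100$, and let $J'$ be the first index $i\ge J$ with $\Gamma_{i+1}-\Gamma_i>10h_0$. Then $J'-J\le J^{1/5}$. The time $T=\Gamma_{J'}+10h_0$ is a stopping time, so the later points, measured from T, form a unit Poisson process $\Pi$.

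Local optimality is invariant under affine maps of the data. We may therefore choose units in which the Poisson point $T+y$ gives the observation

$$\phi(y)=\frac{\Gamma_{N+1}}{q(T/\Gamma_{N+1})}\Big\{Q\Big(\frac{T+y}{\Gamma_{N+1}}\Big)-Q\Big(\frac T{\Gamma_{N+1}}\Big)\Big\}.$$

Since $T\sim J$ and $\Gamma_{N+1}\sim N$, one new unit is comparable to $a(J/N)/J$ original units. Also $\phi(0)=0$, $\phi'(0)=1$, and $|\phi''|\le C/J$ on $[-J/2,J/2]$. Fix $c_0$ so small that $|\phi'-1|\le10^{-3}$ on $[-2c_0J,2c_0J]$. The first $J'$ observations lie below $-9h_0$, and the others are positive.

Call an interval $U\subset[0,c_0J]$ *long* if $|U|\ge(h_0+\sup U)^{1/10}$. By (2.3) for $\Pi$, with $M_0=h_0$, we have the following.

**(L)** A long interval U contains between $0.99|U|$ and $1.01|U|$ observations, and their mean is within $0.01|U|$ of its midpoint.

Take the ladder of Lemma 5, and let m be the first index with $h_m\ge\delta J^{3/5}$, where $\delta$ is a small constant. Then $\tau_m\le C\delta^{5/3}J\le c_0J/5$. At most $Cn^{2/3}$ cells have $h_j\in[n,2n)$, so $m\le CJ^{2/5}$. Put

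$$\bar z_j=\phi(v_j),\qquad\bar b_0=0,\qquad\bar b_j=(\bar z_j+\bar z_{j+1})/2,\qquad\mu_j=\gamma h_j^{1/3}/8.$$

We claim that, for $j\le m$,

$$\text{the observations in }(\bar b_{j-1},\bar b_j]\text{ have mean at most }\bar z_j-\mu_j. \tag{3.5}$$

By (3.1) and Taylor's formula, the sum of $\phi(y)-\bar z_j$ over the points of the jth ladder cell is at most $-0.99\gamma h_j^{4/3}+Ch_j^3/J$. The endpoints $\bar b_{j-1},\bar b_j$ differ from $\phi(\tau_{j-1}),\phi(\tau_j)$ by $O(h_j^2/J)$. By (2.3), this adds or removes $O(h_j^2/J+\log h_j)$ observations, each contributing $O(h_j)$. Now $h_j^3/J\le C\delta^{5/3}h_j^{4/3}$. For small $\delta$ the resulting sum is therefore at most $-\gamma h_j^{4/3}/2$. It has at most $4h_j$ terms, which proves (3.5).

The $\mu_l$ tend to infinity uniformly, and $(h_0+\bar z_l)^{1/10}\le Ch_l^{1/6}=o(\mu_l)$. Hence, for every $l\le m$,

$$U\subset[0,c_0J]\text{ is long whenever }|U|\ge\mu_l/2\text{ and }\sup U\le\bar z_l+4|U|. \tag{3.6}$$

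[II] Put $k'=k-J'$. By (2.1), $J^{2/5}=o(\kappa(J))$, so $k'\ge C_F\kappa(J)/2$ and $k'\ge2m$. Call a list of $k'$ centers in $[0,x_{(N)}]$ *admissible* if, for each $l\le m$, at least l of them lie in $[0,\bar z_l]$. By compactness, there is an admissible list $z_1\le\dots\le z_{k'}$ that minimizes

$$\Phi(z)=\sum_{i>J'}\min_j(x_{(i)}-z_j)^2.$$

No center can be deleted without increasing $\Phi$. Otherwise, move it to the smallest positive observation x that is not one of the remaining centers. This lowers $\Phi$. It also preserves admissibility. If $\bar z_l\ge x$, the number of centers in $[0,\bar z_l]$ has not fallen. If $\bar z_l<x$, every observation in $[0,\bar z_l]$ is a center, and there are at least l of these.

The centers are therefore distinct, and each cell $(b_{j-1},b_j]$ contains an observation. Here $b_0=0$, $b_j=(z_j+z_{j+1})/2$ and $b_{k'}=\infty$. For $j>m$, the center $z_j$ is the mean of its cell, because it is free to move towards that mean.

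Let $\Delta$ be the least increase in $\Phi$ caused by deleting a center of index greater than m. We bound $\Delta$ in the original units. Consider the regions $Q([2^{-s-1},2^{-s}])$ and $Q([1-2^{-s},1-2^{-s-1}])$, for $s\ge1$ with $N2^{-s}\ge\log N$. Each has length at most $Ca(2^{-s})$ and contains at most $CN2^{-s}$ observations. Outside these regions there are $O(\log N)$ observations, and hence $O(\log N)$ centers.

Suppose that one region contains $r\ge8$ centers of index greater than m. By averaging, one of them has at most $CN2^{-s}/r$ observations in its cell and lies within $Ca(2^{-s})/r$ of the next center. Reassigning its observations to that center shows that $\Delta\le CN2^{-s}a(2^{-s})^2/r^3$. Summing the resulting bounds on r gives

$$k'/2\le C\log N+C(N/\Delta)^{1/3}\sum_{s\ge1}\{2^{-s}a(2^{-s})^2\}^{1/3}.$$

The series converges because $\xi<1/2$, and $k'\ge cN^\rho$ by (2.2). So $\Delta\le CN/(k')^3$. In the new units this reads

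$$\Delta\le CC_F^{-3}J^{9/5}. \tag{3.7}$$

A center of index greater than m may be moved anywhere, and adding another center cannot increase the cost of deleting it. By minimality, adding any one center therefore lowers $\Phi$ by at most $\Delta$. For large $C_F$ this has two consequences.

* Every observation is within $J^{9/10}$ of its center.
* Every subinterval of $[0,c_0J]$ of length $H=\delta J^{3/5}/10$ contains a center. Otherwise, by (L), a new center at its midpoint would lower $\Phi$ by at least $cH^3$.

In particular, cells meeting $[0,c_0J/2]$ lie in $[0,c_0J]$, and $b_m\le z_m+H\le\bar b_m$. For $j<m$, admissibility gives $b_j\le\bar b_j$. The mean of the observations in an interval is nondecreasing in both endpoints. By (3.5), cell $j\le m$ thus has mean at most $\bar z_j-\mu_j$. Moving $z_j$ towards this mean is admissible. Hence every center is the mean of its cell, and

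$$z_j\le\bar z_j-\mu_j\qquad(j\le m). \tag{3.8}$$

[III] Form a k-partition from these $k'$ clusters and the first $J'$ observations taken as singletons. Suppose that transferring x from cluster p to cluster r lowers the sum of squares. Put $R=|x-z_p|$. By (1.1), $|x-z_r|<2R$. We first show that, for some $l\le m$,

$$p\ge2,\qquad z_r<x,\qquad R\ge\mu_l,\qquad x\le\bar z_l+2R. \tag{3.9}$$

*Case 1: cluster r is one of the first $J'$ singletons.* Then $z_r\le-9h_0$, so $R>4h_0$ and $x<2R$. Since $b_1\le\bar b_1<4h_0$, we have $p\ne1$. Thus (3.9) holds with $l=1$.

*Case 2: cluster r is one of the other $k'$ clusters.* The means after the transfer have a smaller value of $\Phi$, so they are not admissible. By (3.8), for some $l\le m$ one of the two affected means has moved from at most $\bar z_l-\mu_l$ to beyond $\bar z_l$.

If that mean were $z_p$, then cell p would contain $\bar z_l$ and have length at least $\mu_l$. It would be long by (3.6). By (L), the displacement $R/(n_p-1)$ would then be at most 2, which is less than $\mu_l$. So the mean in question is $z_r$, and

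$$z_r<\bar z_l<x,\qquad(x-z_r)/(n_r+1)\ge\mu_l. \tag{3.10}$$

This implies $r<p$, and (3.9) follows.

In both cases $R\le J^{9/10}$, so $x\le c_0J/2$. Cell p has length at least R, and it is long by (3.6) and (3.9). By (L),

$$b_{p-1}-z_{p-1}=z_p-b_{p-1}\ge0.96R.$$

Cell $p-1$ is therefore long as well. By (L), it has length at least $1.88R$ and contains at least $1.8R$ observations. Since $n_p$ is large, (1.1) now gives $x-z_r<1.5R$. Hence $z_r>b_{p-2}$, and so $r=p-1$. This excludes Case 1. It also gives $(x-z_r)/(n_r+1)<1$, which contradicts (3.10) in Case 2. The partition is therefore locally optimal. ∎

The two theorems together give the threshold.

**Theorem 3:**

Assume (T1)–(T3), $k/\log N\to\infty$ and $k=o(N)$.

(a) The cube-root law holds if and only if $k/\kappa(k)\to0$, that is, if and only if

$$k^{14/5}a(k/N)^2/N\to0.$$

If $\liminf k/\kappa(k)>0$, there is a compact interval $I\subset S$ such that w.h.p. some locally optimal partition has a cell meeting I on which both formulas in (1.2) fail by a fixed amount.

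(b) For each compact interval $I\subset S$ of positive length, w.h.p. the least number of cells meeting I, over all locally optimal k-partitions, lies between $c\min\{k,\kappa(k)\}$ and $C\min\{k,\kappa(k)\}$.

(c) If $k/\kappa(k)\to\infty$, then w.h.p. some locally optimal partition has $(1-o(1))k$ singleton clusters and total sum of squares at least $cN/\kappa(k)^2$. The global minimum is $O_p(N/k^2)$.

**Proof:**

Theorem 1 gives the sufficiency in (a) and the lower bound in (b). The upper bound in (b) is trivial when $k\le\kappa(k)$. By passing to subsequences, we may assume for the remaining assertions that $\liminf k/\kappa(k)>0$.

By (2.2), there is a $C'$, depending only on F, such that $C_F\kappa(t)\le C'\kappa(k)$ for $1\le t\le k$. There is also an $\eta\in(0,1/4)$ such that $C_F\kappa(\lceil\eta k\rceil)\le k/2$ eventually. Theorem 2 therefore applies with

$$J=\max\{\lceil\eta k\rceil,\ k-\lceil C'\kappa(k)\rceil\}.$$

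Since $J=o(N)$, the first J cells of the resulting partition lie to the left of I. At most $\min\{(1-\eta)k,\ C'\kappa(k)+1\}$ cells meet I. This proves (b).

For (a), choose I with $\int_If^{1/3}>(1-\eta/2)G$. The largest weight among the cells meeting I is then at least $(1+\eta/2)G/k$. It is also at least $cN^{-2/5}$, and it tends to zero by Theorem 1(a). By (2.8), that cell violates both formulas in (1.2).

For (c), we have $J\sim k$. The cells that meet I and have weight below $N^{-1/2}$ have total weight $O(N^{-1/10})$. Applying (2.8) and Hölder's inequality to the other cells meeting I gives the lower bound $cN/\kappa(k)^2$. Finally, F has a finite moment of some order greater than 2, since $\xi<1/2$. Such a distribution has k-point quantizers with mean squared error $O(k^{-2})$ (Graf and Luschgy, 2000, Theorem 6.2). Markov's inequality then bounds the sample minimum. ∎

## 4. DISCUSSION

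Theorem 1 uses only stationarity, whereas the partitions of Theorem 2 withstand every single transfer. Under the hypotheses of Theorem 3, the fixed points of Lloyd's iteration and those of Hartigan's method therefore have the same threshold. A normal population has only one stationary k-partition, so for normal data the poor local optima are created entirely by sampling. They consist of a vanishing fraction of the observations holding almost all of the clusters once $k/\kappa(k)\to\infty$.

Several limits of the results should be noted. They concern the existence of local optima, and do not say how often a particular starting rule finds them. No attempt has been made to obtain useful constants. The condition $k/\log N\to\infty$ enters through the count of wide tail cells in Lemma 3, and we have not shown that it is needed. The bound $\xi<1/2$ keeps G finite, and the critical exponent tends to zero as $\xi$ approaches 1/2. The bound $\xi>-1/10$ makes $\kappa$ increase like a power, which is what allows the tail to determine the threshold. Distributions whose two ends are both lighter than this are not treated here.
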